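# One linear tube for all couplings: plug-and-play MPC under symmetric constraints with an O(n) loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider plug-and-play (PnP) control of linear networks in which each local controller treats coupling as a bounded disturbance. Existing schemes tailor a tube to the predecessors of a subsystem and recompute it when they change. We show that every controllable subsystem of order $n$, with measured state and compact origin-symmetric polytopic constraints, has one linear controller and one tube that serve all couplings. Whenever some robust control invariant set exists for a symmetric convex disturbance set $\mathbb W$, this fixed tube is invariant for $\mathbb W/(cn)$, where $c$ is an absolute constant. The order $n$ is optimal for a fixed tube, even among nonlinear controllers. Within this margin, subsystems can be plugged in and unplugged on-line without redesign, and the linear program in the design procedure of Riverso, Farina and Ferrari-Trecate is feasible for suitable parameters. For zonotopic couplings, if the tube may depend on the coupling, one static gain achieves any factor above $\sqrt{2\pi}\,n$. These are existence results, and we do not bound the cost of the design.

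## 1 Introduction

Large plants change during their lifetime, as units are added, removed or rewired. Plug-and-play (PnP) design [3] aims at confining the resulting changes in the control system to the units concerned. For constrained linear networks, Riverso, Farina and Ferrari-Trecate achieved this through tube-based Model Predictive Control (MPC) [4]. Each subsystem regards the influence of its predecessors as a disturbance and confines the effect to a tube. In [2] the tube is generated by a static gain. In [1] it is a Robust Control Invariant (RCI) set, found through the Linear Programming (LP) problem of Raković and Barić [5].

Two questions remain. The first is how conservative the design is. When the LP problem is infeasible the plug-in request is denied, although another controller might tolerate a much stronger coupling. The second is whether the design needs to know the predecessors at all. In [1,2] plugging in is an off-line operation that triggers the redesign of all successors. Later schemes still rely on a transition phase [6] or on recomputing local certificates [7]. Plugging in at arbitrary times has been obtained for agents coupled through collision-avoidance constraints [8].

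The first question is related to the comparison of linear and nonlinear controllers under persistent bounded disturbances. Nonlinear control brings no advantage in some cases [9] and a strict advantage in others [10], and its best performance is described by invariant sets [11]. Affine disturbance feedback [12] is optimal for a class of scalar problems [13]. Approximation ratios are known for affine policies in two-stage problems [14] and for piecewise affine policies in structured multistage problems [15]. In all these works the controller is designed for a given disturbance set. Our requirement is closer to oblivious routing [16], where one linear scheme competes with the best scheme for each demand.

We address both questions for controllable subsystems with measured state and symmetric polytopic constraints. The benchmark is the class of all local controllers that treat coupling as an arbitrary bounded disturbance.

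- First, we collect in a set $\mathbb W^*$ all vectors $e$ such that *some* controller, possibly nonlinear and tailored to $e$, tolerates disturbances in the segment $[-e,e]$. We prove that *one linear* controller tolerates the whole set $\mathbb W^*/(cn)$ (Theorem 1). The constant $c$ does not depend on the dynamics, their time scales, or the number of inputs and constraints. The order $n$ is optimal (Proposition 3).
- Second, we deduce a feasibility guarantee for the LP problem of [1] (Proposition 1) and a PnP scheme that needs no redesign and allows time-varying couplings (Theorem 3). Both hold within a margin of order $n$.
- Third, we show that one static gain serves all zonotopic couplings within any factor above $\sqrt{2\pi}\,n$, with a tube that depends on the coupling (Theorem 2).

The proofs borrow the Gaussian argument behind the little Grothendieck theorem [17], the comparison of peak and energy gains of Boyd and Doyle [18], and the analytic partitions of unity of Bourgain and Kislyakov [19,20]. The main new step is a partition adapted to $n$ arbitrary poles whose total cost is $O(n)$.

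Section 2 states the problem and Section 3 gives the main results. Section 4 describes PnP operations and Section 5 covers controllers that receive the states of their predecessors. Section 6 contains the lower bound and Section 7 concludes. The longer proofs are in the Appendices.

**Notation.** The symbol $\oplus$ denotes the Minkowski sum and $h_{\mathbb S}(p)=\sup_{x\in\mathbb S}p^Tx$. A set is symmetric if $\mathbb S=-\mathbb S$. A zonotope is a finite sum of segments $[-e_j,e_j]$. We write $|\cdot|$ for the Euclidean norm, $|x|_S^2=x^TSx$, and $\|\cdot\|$, $\|\cdot\|_F$ for the spectral and Frobenius norms. A matrix is Schur if its spectral radius is less than one. The relations $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

**Definition 1 (RCI set).** Consider $x^+=Ax+Bu+w$ with constraints $x\in\mathbb X$, $u\in\mathbb U$. A nonempty set $\mathbb Z\subseteq\mathbb X$ is RCI for $\mathbb W$ if for every $x\in\mathbb Z$ there is $u\in\mathbb U$ such that $Ax+Bu+w\in\mathbb Z$ for all $w\in\mathbb W$. The set $\mathbb W$ is *tolerable* if such a set exists.

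## 2 Tube-based control with unknown couplings

We consider finitely many subsystems
$$
\Sigma_i:\quad x_i^+=A_{ii}x_i+B_iu_i+w_i,\qquad w_i(t)=\sum_{j\ne i}A_{ij}(t)x_j(t), \tag{1}
$$
with $x_i\in\mathbb X_i\subset\mathbb R^{n_i}$ and $u_i\in\mathbb U_i$. Controller $i$ measures $x_i$. As long as the constraints hold, $w_i(t)$ lies in $\mathbb W_i(t)=\bigoplus_{j\neq i}A_{ij}(t)\mathbb X_j$.

**Assumption 1.** Each pair $(A_{ii},B_i)$ is controllable.

**Assumption 2.** The sets $\mathbb X_i$ and $\mathbb U_i$ are compact symmetric convex polytopes with nonempty interior.

These are the assumptions of [1], with symmetry added. Until Section 4 we consider one subsystem and drop its index.

Tolerability covers every kind of controller. Suppose that a causal state feedback, possibly nonlinear, dynamic and time-varying, fulfills the constraints from some initial state for all disturbances in $\mathbb W$. Then its reachable states form an RCI set for $\mathbb W$.

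**Definition 2.** $\mathbb W^*=\{e\in\mathbb R^n: [-e,e]\text{ is tolerable}\}$.

Subsets of tolerable sets are tolerable, so $\mathbb W^*$ contains every tolerable symmetric convex set. Convex Minkowski combinations of tolerable sets are tolerable, as one sees by combining the RCI sets and the inputs in the same way. Hence $\mathbb W^*$ is symmetric and convex. It is contained in $\mathbb X$. It is also a neighborhood of the origin, because a deadbeat gain tolerates a small box. In general $\mathbb W^*$ itself is not tolerable.

**Problem $\mathcal P$.** Using only $(A,B,\mathbb X,\mathbb U)$, find a small $\rho$ and one set that is RCI for $\mathbb W/\rho$, for every tolerable symmetric convex $\mathbb W$.

We look for a solution generated by a linear controller.

**Definition 3.** A *response* is a pair of exponentially decaying real matrix sequences satisfying
$$
\Phi_x(0)=I,\qquad \Phi_x(s+1)=A\Phi_x(s)+B\Phi_u(s). \tag{2}
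$$
It has *length* $k$ if both sequences vanish for $s\ge k$.

A response of length $k$ and a set $\mathbb W$ define the tube $\mathbb Z=\bigoplus_{s<k}\Phi_x(s)\mathbb W$ and the input set $\mathbb U_z=\bigoplus_{s<k}\Phi_u(s)\mathbb W$. If $\mathbb Z\subseteq\mathbb X$ and $\mathbb U_z\subseteq\mathbb U$, then $\mathbb Z$ is RCI for $\mathbb W$: at $x=\sum_s\Phi_x(s)w_s$ one applies $u=\sum_s\Phi_u(s)w_s$.

## 3 Coupling-independent synthesis of tubes

**Theorem 1.** There is an absolute constant $c$ such that every subsystem of order $n$ verifying Assumptions 1 and 2 has a response of finite length $k$ with
$$
\bigoplus_{s<k}\Phi_x(s)\mathbb W^*\subseteq cn\,\mathbb X,\qquad \bigoplus_{s<k}\Phi_u(s)\mathbb W^*\subseteq cn\,\mathbb U. \tag{3}
$$
In particular, a linear controller solves Problem $\mathcal P$ with $\rho=cn$.

The proof is given in Appendix A.

### 3.1 Feasibility of the LP problem

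Fix $\theta\in(0,1)$, the share of the constraints reserved for the tube, and $\rho>cn/\theta$. Since $\mathbb W^*$ is a bounded symmetric convex neighborhood of the origin, there is a symmetric polytope $\mathbb P$ with
$$
\rho^{-1}\,\overline{\mathbb W^*}\subset\operatorname{int}\mathbb P,\qquad \mathbb P\subseteq\frac{\theta}{cn}\mathbb W^*. \tag{4}
$$
We call $\mathbb P$ the *rated set* of the subsystem. By (3),
$$
\bigoplus_{s<k}\Phi_x(s)\mathbb P\subseteq\theta\mathbb X,\qquad\bigoplus_{s<k}\Phi_u(s)\mathbb P\subseteq\theta\mathbb U. \tag{5}
$$

Algorithm 1 of [1] starts from an integer $k$ and a polytope $\bar{\mathbb Z}^0=\operatorname{conv}_f\{\bar z^{(0,f)}\}$ that contains $\mathbb W$ in its interior. Its LP problem asks for trajectories $\bar z^{(s+1,f)}=A\bar z^{(s,f)}+B\bar u^{(s,f)}$ and a number $\alpha\in[0,1)$. Let $\bar{\mathbb Z}^s$ and $\bar{\mathbb U}^s$ be the convex hulls of the states and inputs at step $s$. The requirements are $\bar{\mathbb Z}^k\subseteq\alpha\bar{\mathbb Z}^0$ and
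$$
\bigoplus_{s<k}\bar{\mathbb Z}^s\subset(1-\alpha)\operatorname{int}\mathbb X,\qquad\bigoplus_{s<k}\bar{\mathbb U}^s\subset(1-\alpha)\operatorname{int}\mathbb U.
$$

**Proposition 1.** Under Assumptions 1 and 2, the LP problem with $\bar{\mathbb Z}^0=\mathbb P$ is feasible for all large $k$. This choice of $\bar{\mathbb Z}^0$ is admissible for every symmetric convex $\mathbb W$ such that $\rho\mathbb W$ is tolerable.

*Proof.* Take $\bar z^{(s,f)}=\Phi_x(s)\bar z^{(0,f)}$, $\bar u^{(s,f)}=\Phi_u(s)\bar z^{(0,f)}$ and $\alpha=0$, and use (5). If $\rho\mathbb W$ is tolerable, then $\rho\mathbb W\subseteq\mathbb W^*$ and (4) applies. ∎

Since $\theta$ can be taken close to one, a rejection has a precise meaning. If no choice of $k$ and $\bar{\mathbb Z}^0$ makes the algorithm of [1] succeed, then $\rho\mathbb W$ admits no RCI set for any $\rho>cn$.

### 3.2 One static gain for zonotopic couplings

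When the sets $\mathbb X_j$ are boxes, or more generally zonotopes, the coupling sets are zonotopes. In this case the controller can be a static gain, as in [2].

**Theorem 2.** Let Assumptions 1 and 2 hold and let $\rho>\sqrt{2\pi}\,n$. There is a gain $K$ such that $A_K=A+BK$ is Schur and, for every tolerable zonotope $\mathbb W$,
$$
\bigoplus_{s\ge0}A_K^s\mathbb W\subseteq\rho\mathbb X,\qquad\bigoplus_{s\ge0}KA_K^s\mathbb W\subseteq\rho\mathbb U.
$$

The proof is given in Appendix B.

**Remark 1.** In Theorem 2 the tube depends on $\mathbb W$. By Auerbach's lemma, $\mathbb W^*\subseteq\bigoplus_{j=1}^n[-e_j,e_j]$ for suitable $e_j\in\overline{\mathbb W^*}$. Hence $\mathbb W^*/\rho$ lies in a tolerable zonotope whenever $\rho>n$. This solves Problem $\mathcal P$ with an unstructured nonlinear controller, and Theorem 2 then gives a linear solution with $\rho=O(n^2)$. Theorem 1 shows that the two factors $n$ need not multiply.

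## 4 Plug-and-play operations

Each subsystem is given the response of Theorem 1 and a rated set $\mathbb P_i$, with a common $\theta$ and $\rho_i>cn_i/\theta$. It also runs a standard stabilizing MPC controller for the nominal model
$$
\hat x_i^+=A_{ii}\hat x_i+B_iv_i,\qquad\hat x_i(0)=x_i(0),
$$
with constraints $(1-\theta)\mathbb X_i$ and $(1-\theta)\mathbb U_i$. Let $\mathbb X_i^N$ be its region of attraction. The local controller is
$$
\mathcal C_i:\quad u_i(t)=v_i(t)+\sum_{s<k_i}\Phi_{u,i}(s)\,w_i(t-1-s). \tag{6}
$$
Here $w_i(\tau)=x_i(\tau+1)-A_{ii}x_i(\tau)-B_iu_i(\tau)$ is computed from local data, and $w_i(\tau)=0$ for $\tau<0$. Neither the design nor the implementation of $\mathcal C_i$ uses information on other subsystems.

**Theorem 3.** Let Assumptions 1 and 2 hold, let $x_i(0)\in\mathbb X_i^N$ for all $i$, and assume that
$$
\mathbb W_i(t)\subseteq\mathbb P_i\quad\text{for all } i \text{ and } t. \tag{7}
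$$
Then, under the controllers (6), all constraints hold at all times and the state converges to zero. Let $m(t)$ and $\hat m(t)$ be the maxima over $i$ of the norms of $x_i(t)$ and $\hat x_i(t)$, measured with unit ball $\mathbb X_i$. Then $\sup_t m(t)\le(1-\theta)^{-1}\sup_t\hat m(t)$. Condition (7) holds whenever each set $\rho_i\mathbb W_i(t)$ is tolerable for $\Sigma_i$.

*Proof.* From (1), (2) and (6), $x_i(t)=\hat x_i(t)+\sum_s\Phi_{x,i}(s)w_i(t-1-s)$. By (7), $w_i(\tau)\in m(\tau)\mathbb P_i$. Put $\bar k=\max_ik_i$ and $m(\tau)=0$ for $\tau<0$. Then (5) gives
$$
m(t)\le\hat m(t)+\theta\max_{t-\bar k\le\tau<t}m(\tau).
$$
Induction yields the bound on $\sup m$. Since $\hat m\le1-\theta$, we get $m\le1$, and the input constraints follow from (5) and (6). Since $\hat m(t)\to0$, we have $\limsup m\le\theta\limsup m$, so $m(t)\to0$. The last claim follows from (4). ∎

### 4.1 Plugging in operation

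A new subsystem can be connected at any instant at which its state lies in its region $\mathbb X_i^N$. It starts with an empty disturbance memory and with its nominal state equal to its state. The new subsystem and its successors only check the inclusion (7), and no controller, tube or tightened constraint changes. The proof of Theorem 3 applies to any finite number of such operations, counting the state of a subsystem as zero before it is connected. If a connection changes $A_{ii}$ by $\Delta A_{ii}$, the summand $\Delta A_{ii}\mathbb X_i$ must be included in $\mathbb W_i(t)$.

### 4.2 Unplugging operation

If the matrices $A_{ii}$ are unaffected, removing a subsystem or a link only shrinks the sets $\mathbb W_i(t)$. It is therefore allowed at any time without a test.

## 5 Distributed on-line implementation

As observed in [1], a controller that receives the states of its predecessors knows $w(t)$ before choosing $u(t)$. Theorem 1 extends to this information pattern. Let $\mathbb W^{dis}$ be the set of vectors $e$ for which there is a nonempty $\mathbb Z\subseteq\mathbb X$ with the following property: for all $x\in\mathbb Z$ and $w\in[-e,e]$, some $u\in\mathbb U$ gives $Ax+Bu+w\in\mathbb Z$.

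**Proposition 2.** Under Assumptions 1 and 2 there is a law $u(t)=\sum_{s<k}\Phi_u(s)w(t-s)$ that, starting from rest, keeps $x\in cn\mathbb X$ and $u\in cn\mathbb U$ for all disturbances with values in $\mathbb W^{dis}$.

*Proof.* The variable $\xi=Ax+w$ obeys $\xi^+=A\xi+ABu+w^+$, with constraints $\xi+Bu\in\mathbb X$ and $u\in\mathbb U$. For $e\in\mathbb W^{dis}$, the set $A\mathbb Z\oplus[-e,e]$ is RCI for this system and the segment $[-e,e]$. By the Hautus test, the uncontrollable eigenvalues of $(A,AB)$ are zero. Appendix A proves Theorem 1 for such pairs and for mixed state and input constraints. ∎

## 6 Example

The following shift register shows that the order $n$ in Theorem 1 cannot be improved:
$$
x_j^+=x_{j+1}+w_j\quad(j<n),\qquad x_n^+=u+w_n,\qquad\mathbb X=[-1,1]^n,\quad\mathbb U=[-1,1].
$$
Here subscripts denote components, and $e_1,\dots,e_n$ is the standard basis. Assumptions 1 and 2 hold.

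**Proposition 3.** Each segment $[-e_j,e_j]$ is tolerable. If $\rho<n$, no set is RCI for all the segments $[-e_j,e_j]/\rho$. Hence Problem $\mathcal P$ has no solution with $\rho<n$, linear or not.

*Proof.* With $u=0$, the set $[-1,1]^j\times\{0\}^{n-j}$ is RCI for $[-e_j,e_j]$. Suppose that one set is RCI for all the scaled segments. Start in it and let $w(t)\in[-e_{n-t},e_{n-t}]/\rho$ for $t=0,\dots,n-1$. Then
$$
x_1(n)=u(0)+\sum_{t=0}^{n-1}w_{n-t}(t).
$$
The input $u(0)$ is chosen before all these disturbances, so $|x_1(n)|\ge n/\rho$ can be forced. Therefore $\rho\ge n$. ∎

## 7 Conclusions

Under symmetric polytopic constraints, a linear tube controller designed in isolation matches every coupling-specific RCI design up to a factor proportional to the order of the subsystem. For a fixed tube this order is optimal. We have not optimized the constant $c$, and the proof gives no bound on the length $k$ or on the number of vertices of $\mathbb P$. We leave open the efficient computation of the design, the extension to output feedback, and whether a static gain can achieve (3).

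## Appendix A. Proof of Theorem 1

We work in a slightly more general setting. We assume only that $A+BK_d$ is nilpotent for some $K_d$. The constraints are written as $\|Cx+Du\|_\infty\le1$, where $[C\ D]$ has $g$ rows and full column rank. Definitions 1 and 2 are read accordingly, and $\mathbb W^*$ is still bounded. For a response, put $G(t)=C\Phi_x(t)+D\Phi_u(t)$ and
$$
f_r=\sum_{t\ge0}\ \sup_{e\in\mathbb W^*}|(G(t)e)_r|,\qquad r=1,\dots,g.
$$
The inclusions (3) amount to $\max_rf_r\le cn$. We need six lemmas.

### A.1 From invariant sets to energy gains

Let $\mu\in\mathbb R^g$ be a positive probability vector and $\Gamma=\operatorname{diag}(\mu)$. Let $\mathcal V=\{(q,y):B^Tq+D^Ty=0\}$, and write $p=A^Tq+C^Ty$. A pair $S\succ0$, $R\succeq0$ is a *$\mu$-certificate* if
$$
|p|^2_{S+R}<|q|_S^2+|y|^2_{\Gamma^{-1}}\quad\text{for all }(q,y)\in\mathcal V\setminus\{0\}. \tag{8}
$$

**Lemma 1.** Let $\mathbb W=\bigoplus_j[-e_j,e_j]$ be tolerable and let $0<\sigma<\sqrt{2/\pi}$. For every $\mu$ there is a $\mu$-certificate with $R=\sigma^2\sum_je_je_j^T/\nu_j$, for some positive probability vector $\nu$. In particular, $\sigma h_{\mathbb W}\le|\cdot|_R$.

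*Proof.* Let $\mathbb Z$ be RCI for $\mathbb W$. The set $\mathbb Y=\{x:x+\mathbb W\subseteq\mathbb Z\}$ is nonempty and bounded. For $(q,y)\in\mathcal V$, $x\in\mathbb Z$ and the input $u$ associated with $x$, we have $p^Tx=q^T(Ax+Bu)+y^T(Cx+Du)$. Hence
$$
h_{\mathbb Y}(p)+h_{\mathbb W}(p)\le h_{\mathbb Z}(p)\le h_{\mathbb Y}(q)+\|y\|_1. \tag{9}
$$

Suppose that no certificate of the stated form exists. Consider the quadratic forms on $\mathcal V$ that dominate $|p|^2_{S+R}-|q|^2_S-|y|^2_{\Gamma^{-1}}$ for some $S\succ0$ and some $\nu$. They form a convex set that contains no negative definite form. Separating this set from the negative definite cone gives a nonzero positive semidefinite matrix, which we read as a covariance. Thus there is a centered Gaussian vector $(q,y)$ in $\mathcal V$, not almost surely zero, such that for all $S$ and $\nu$
$$
\operatorname{tr}\big(S(\Lambda_p-\Lambda_q)\big)+\sigma^2\sum_j\frac{s_j^2}{\nu_j}\ \ge\ \mathbb E|y|^2_{\Gamma^{-1}}\ \ge\ (\mathbb E\|y\|_1)^2.
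$$
Here $\Lambda_p$, $\Lambda_q$ are the covariances of $p$, $q$, and $s_j^2=\mathbb E(e_j^Tp)^2$.

Since $S\succ0$ is arbitrary, $\Lambda_p\succeq\Lambda_q$. Letting $S\to0$ and taking the infimum over $\nu$ gives $\mathbb E\|y\|_1\le\sigma\sum_js_j$. The vector $p$ is distributed as $q$ plus an independent centered Gaussian vector, so $\mathbb Eh_{\mathbb Y}(p)\ge\mathbb Eh_{\mathbb Y}(q)$ by Jensen's inequality. Then (9) gives
$$
\sqrt{2/\pi}\,\sum_js_j=\mathbb Eh_{\mathbb W}(p)\le\mathbb E\|y\|_1\le\sigma\sum_js_j.
$$
Therefore $y=0$ almost surely. It follows that $B^Tq=0$ and $p=(A+BK_d)^Tq$. Iterating $\Lambda_q\preceq(A+BK_d)^T\Lambda_q(A+BK_d)$ yields $\Lambda_q=0$, a contradiction.

The last claim is the Cauchy–Schwarz inequality. ∎

**Lemma 2.** Given a $\mu$-certificate, put $Q=S+R$,
$$
K=-(B^TS^{-1}B+D^T\Gamma D)^{-1}(B^TS^{-1}A+D^T\Gamma C),
$$
$A_K=A+BK$ and $C_K=C+DK$. Then $A_K$ is Schur, and the matrix
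$$
\begin{bmatrix}\tilde A&\tilde B\\ \tilde C&0\end{bmatrix}=\begin{bmatrix}Q^{-1/2}A_KQ^{1/2}&Q^{-1/2}R^{1/2}\\ \Gamma^{1/2}C_KQ^{1/2}&0\end{bmatrix} \tag{10}
$$
is a contraction. Moreover, $\|\Gamma^{1/2}C_K(I-\zeta A_K)^{-1}R^{1/2}\|\le1$ for $|\zeta|=1$.

*Proof.* Project an arbitrary $(q,y)\ne0$ onto $\mathcal V$, orthogonally with respect to $|q|^2_S+|y|^2_{\Gamma^{-1}}$. The vector $p$ associated with the projection is $A_K^Tq+C_K^Ty$. Thus (8) implies
$$
|A_K^Tq+C_K^Ty|_Q^2+|q|_R^2<|q|_Q^2+|y|^2_{\Gamma^{-1}}.
$$
This says that the transpose of (10) is a strict contraction. In particular $\|\tilde A\|<1$. For any vector $d$, the vector $x=\zeta(I-\zeta\tilde A)^{-1}\tilde Bd$ satisfies $\tilde Ax+\tilde Bd=\bar\zeta x$. Hence $|\tilde Cx|\le|d|$, which is the last claim. ∎

### A.2 Estimates on the unit circle

From now on $\zeta$ and $\xi$ lie on the unit circle. Integrals over the circle and the norm $\|\cdot\|_2$ refer to normalized arc length, with the Frobenius norm for matrix functions. Fourier coefficients are denoted by $\hat\Pi(t)$. For a complex matrix $Y$ with $n$ columns, define the seminorm
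$$
[\![Y]\!]=\Big(\sum_r\sup_{e\in\mathbb W^*}|(Ye)_r|^2\Big)^{1/2},\qquad\text{so that}\qquad [\![Y_1Y_2]\!]\le\|Y_1\|_F\sup_{e\in\mathbb W^*}|Y_2e|. \tag{11}
$$

A sequence $HV^tY$ with $V$ Schur can be put in *normal form*, meaning $V^TV+H^TH=I$. To do so, remove the unobservable part and normalize the observability Gramian. This can only delete eigenvalues of $V$. In normal form, $\sum_t|HV^tx|^2=|x|^2$.

The next lemma is a version of the Boyd–Doyle bound in which the supremum over directions is taken separately for each time and each output.

**Lemma 3.** Let $\Pi$ be a continuous matrix function with $|\Pi(\zeta)e|\le2$ for all $\zeta$ and all $e\in\mathbb W^*$. Assume that $\hat\Pi(t)=HV^tY$ for $t\ge0$, with real matrices and $V$ Schur of order at most $n$. Then $\sum_{t\ge0}[\![\hat\Pi(t)]\!]\le4n$.

*Proof.* Take the normal form. For $\psi$ in the Hardy space $H^2$ and $t\ge0$, the $t$-th coefficient of $\psi(\bar\zeta)\Pi(\zeta)e$ is $HV^t\psi(V)Ye$. By Bessel's inequality, $|\psi(V)Ye|\le2\|\psi\|_2$.

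The closed subspace $\{\psi:\psi(V)=0\}$ has codimension at most $n$ and does not depend on $e$. Let $P$ be the orthogonal projection onto its orthogonal complement, and let $b_j=\|P\zeta^j\|_2$. Then $|V^jYe|\le2b_j$ for all $e\in\mathbb W^*$, and $\sum_jb_j^2=\operatorname{rank}P\le n$.

The numbers $a_i=\|HV^i\|_F$ also satisfy $\sum_ia_i^2\le n$. By (11), $[\![\hat\Pi(i+j)]\!]\le2a_ib_j$. Sum over $i\ge0$ and $j\in\{i,i+1\}$, and apply Cauchy–Schwarz. ∎

Let $\lambda_1,\dots,\lambda_n$ be points of the open unit disc, and put
$$
\omega(\zeta)=\sum_{k=1}^n\frac{1-|\lambda_k|^2}{|\zeta-\lambda_k|^2},\qquad\delta(\zeta)=\min_k|\zeta-\lambda_k|.
$$
Then $\int\omega=n$, and $\delta$ is 1-Lipschitz.

**Lemma 4.** Let $V^TV+H^TH\preceq I$, and let the eigenvalues of $V$, counted with multiplicity, be among the $\lambda_k$. Then
$$
\|H(\zeta I-V)^{-1}\|_F^2\le\omega(\zeta),\qquad\|(\zeta I-V)^{-1}\|\le\omega(\zeta)+1/\delta(\zeta).
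$$

*Proof.* Let $X=(\zeta I-V)^{-1}$. The Hermitian part of $2\zeta X-I=(\zeta I+V)X$ is
$$
\Omega=X^*(I-V^TV)X\succeq(HX)^*HX.
$$
Its trace is a sum of terms $\operatorname{Re}\frac{\zeta+\lambda_k}{\zeta-\lambda_k}$, so it is at most $\omega$. This proves the first bound.

In a unitary basis that triangularizes $V$, the diagonal entries of $X$ have modulus at most $1/\delta$. The entries above the diagonal have the same moduli as those of $\Omega$, and $\|\Omega\|_F\le\operatorname{tr}\Omega\le\omega$. This proves the second bound. ∎

The next estimate makes Theorem 1 independent of the time scales of the subsystem.

**Lemma 5.** $\int(\omega/\delta^2)^{1/3}\lesssim n$.

*Proof.* Where $\omega\delta\ge1$, the integrand is at most $\omega$. It remains to consider the set where $\omega\delta<1$, on which the integrand is at most $1/\delta$. For each $\zeta$, let $\lambda$ be a nearest point among the $\lambda_k$. Call $\zeta$ *active* if another of these points, $\lambda'$, satisfies $\delta/10\le|\lambda'-\lambda|\le10\delta$.

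*Active points.* Order the distinct points by the farthest-first rule [21], so that each $\lambda_k$ maximizes its distance $r_k$ from the earlier ones. Put $r_1=\infty$. The sequence $r_k$ is nonincreasing.

Let $\zeta$ be active, let $d=|\lambda'-\lambda|$, and let $m$ be the last index with $r_m\ge d/3$. Every point is at distance less than $d/3$ from $\{\lambda_1,\dots,\lambda_m\}$. So $\lambda$ and $\lambda'$ are within $d/3$ of two distinct members of this set. The later of these two, $\lambda_k$, satisfies $d/3\le r_k\le5d/3$ and $|\lambda_k-\lambda|\le4d/3$. Therefore
$$
\delta(\zeta)\asymp r_k,\qquad|\zeta-\lambda_k|\lesssim r_k.
$$
For each $k$, the integral of $1/\delta$ over the points $\zeta$ with these two properties is $O(1)$. Active points thus contribute $O(n)$.

*Other points.* If $\zeta$ is not active, let $\mathcal S$ be the set of the $\lambda_k$ within distance $\delta/10$ of $\lambda$. Its diameter is at most $\delta/5$, and all other points are at distance more than $9\delta$ from it.

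Any two sets $\mathcal S,\mathcal S'$ obtained in this way are disjoint or nested. Otherwise, points $x\in\mathcal S\cap\mathcal S'$, $y\in\mathcal S\setminus\mathcal S'$ and $y'\in\mathcal S'\setminus\mathcal S$ would satisfy both $|x-y|<|x-y'|$ and $|x-y'|<|x-y|$. Hence fewer than $2n$ such sets occur.

Fix one of them, fix $\lambda_{\mathcal S}\in\mathcal S$, and put $r=|\zeta-\lambda_{\mathcal S}|$. For the points $\zeta$ that give rise to $\mathcal S$, we have $|\zeta-\lambda_k|\asymp\delta\asymp r$ if $\lambda_k\in\mathcal S$, and $|\zeta-\lambda_k|\asymp|\lambda_{\mathcal S}-\lambda_k|$ otherwise. Thus $\omega\asymp a+b/r^2$, with $a\ge0$ and $b>0$ independent of $\zeta$.

The condition $\omega\delta<1$ forces $ar\lesssim1$ and $r\gtrsim b$. The integrand is $\lesssim a^{1/3}r^{-2/3}+b^{1/3}r^{-4/3}$. The set $\{r\le t\}$ has measure $O(t)$, so each of these two terms integrates to $O(1)$ over the allowed range of $r$. Summing over $\mathcal S$ completes the proof. ∎

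**Lemma 6.** There is a scalar function $F$, analytic with positive real part on a neighborhood of the closed disc, such that $\|F\|_2^2\lesssim n$ and, on the circle,
$$
|F|^6\ge\omega^3+\omega/\delta^2,\qquad|F'|\lesssim|F|/\delta.
$$

*Proof.* Let $b_0=(\omega^3+\omega/\delta^2)^{1/6}$. Lemma 5 gives $\|b_0\|_2^2\lesssim n$. On the arc $I_\zeta=\{\xi:|\xi-\zeta|\le\delta(\zeta)/2\}$, every distance $|\xi-\lambda_k|$ is comparable to $|\zeta-\lambda_k|$. So $\delta$ and $b_0$ are comparable on $I_\zeta$ to their values at $\zeta$.

Let $\mathcal M$ be the uncentered Hardy–Littlewood maximal operator. It is bounded on $L^2$ by an absolute constant $\kappa$, and it dominates Poisson integrals along radii up to an absolute constant [22]. Following Rubio de Francia [23], put $b=\sum_{j\ge0}(2\kappa)^{-j}\mathcal M^jb_0$. Then
$$
b\ge b_0,\qquad\|b\|_2\le2\|b_0\|_2,\qquad\mathcal Mb\le2\kappa b.
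$$
With $\varrho(\xi)=1-\delta(\xi)/4$, define
$$
F(z)=\int b(\xi)\,\frac{\xi+\varrho(\xi)z}{\xi-\varrho(\xi)z},
$$
where the integral is taken over $\xi$. This function is analytic with positive real part near the closed disc.

Since $\delta$ is 1-Lipschitz,
$$
|\xi-\varrho(\xi)\zeta|\asymp\delta(\xi)+|\xi-\zeta|\asymp\delta(\zeta)+|\xi-\zeta|.
$$
At $z=\zeta$, the real part of the kernel is $(1-\varrho^2)/|\xi-\varrho\zeta|^2$. Integrating over $I_\zeta$ only gives
$$
\operatorname{Re}F(\zeta)\gtrsim\inf_{I_\zeta}b\gtrsim b_0(\zeta).
$$
Splitting the circle according to the dyadic dilates of $I_\zeta$ gives
$$
|F'(\zeta)|\lesssim\int\frac{b(\xi)}{(\delta(\zeta)+|\xi-\zeta|)^2}\lesssim\frac{\inf_{I_\zeta}\mathcal Mb}{\delta(\zeta)}\lesssim\frac{\operatorname{Re}F(\zeta)}{\delta(\zeta)}.
$$

For $h\ge0$, Fubini's theorem expresses $\int h\operatorname{Re}F$ as the integral of $b(\xi)$ times the Poisson integral of $h$ at $\varrho(\xi)\xi$. This is $\lesssim\int b\,\mathcal Mh\lesssim\|b\|_2\|h\|_2$. Since $F(0)$ is real, $\|F\|_2^2\le2\|\operatorname{Re}F\|_2^2\lesssim n$. Finally, multiply $F$ by an absolute constant so that $|F|\ge b_0$. ∎

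### A.3 Construction of the response

In Steps 1–4 we fix a positive probability vector $\mu$ and construct a response with $\sum_r\mu_rf_r\lesssim n$. Step 5 removes the weights.

**Step 1. Normalization.** Apply Lemmas 1 and 2 to the segment $[-e,e]$ with $\sigma=1/2$. For each $e\in\mathbb W^*$ we obtain an exponentially decaying trajectory from $x(0)=e$ such that
$$
\varphi_e(\zeta)=\sum_{t\geq 0}\Gamma^{1/2}\big(Cx(t)+Du(t)\big)\zeta^t\quad\text{satisfies}\quad|\varphi_e(\zeta)|\le2. \tag{12}
$$
The map $e\mapsto\varphi_e$ need not be linear.

Absorb $\Gamma^{1/2}$ into $C$ and $D$, and hence into $G(t)$. By Cauchy–Schwarz, it now suffices to find a response with $\sum_t[\![G(t)]\!]\lesssim n$.

The linear quadratic regulator with stage cost $|Cx+Du|^2$ has a Riccati matrix $P\succ0$ and a stabilizing gain $K_0$, which satisfy
$$
|Ax+Bu|_P^2+|Cx+Du|^2=|x|_P^2+|u-K_0x|^2_{B^TPB+D^TD}.
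$$
Take $P^{1/2}x$ as the new state and $v=(B^TPB+D^TD)^{1/2}(u-K_0x)$ as the new input, and transform $\mathbb W^*$ accordingly. Renaming the matrices, the system becomes $x^+=Tx+Bv$ with output $Cx+Dv$, where $T$ is Schur and $\begin{bmatrix}T&B\\C&D\end{bmatrix}$ is an isometry.

For a trajectory from $x_0$ with input transform $v(\zeta)$, the output transform is $G_0x_0+Nv$, where
$$
G_0=C(I-\zeta T)^{-1},\qquad N=D+\zeta C(I-\zeta T)^{-1}B.
$$
On the circle,
$$
N^*N=I,\qquad N^*G_0=B^T(\zeta I-T^T)^{-1}. \tag{13}
$$
To check this, take vectors $x_0$ and $v$, and put $x=(I-\zeta T)^{-1}x_0$ and $x'=\zeta(I-\zeta T)^{-1}Bv$. The isometry maps $(x,0)$ to $(\bar\zeta(x-x_0),G_0x_0)$, and $(x',v)$ to $(\bar\zeta x',Nv)$. Comparing inner products gives $|Nv|=|v|$ and $\langle G_0x_0,Nv\rangle=\langle x_0,x'\rangle$, which is (13).

Put the sequence $B^T(T^T)^t$ in normal form $HV^tY$, and let $J(\zeta)=H(\zeta I-V)^{-1}$. Then $N^*G_0=JY$. The function $J$ has Fourier coefficients of negative index only, and $\|Ja\|_2=|a|$ for every complex vector $a$.

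Define $\omega$ and $\delta$ from the eigenvalues of $T$. These are closed under conjugation, so $\omega(\bar\zeta)=\omega(\zeta)$. Lemma 4 applies to the pairs $(T,C)$, $(T^T,B^T)$ and $(V,H)$. Since $N'=C(I-\zeta T)^{-2}B$ and $J'=-J(\zeta I-V)^{-1}$, it gives $\|N'\|\le\omega$ and
$$
\|NJ\|_F^2\le\omega,\qquad\|(NJ)'\|_F^2\lesssim\omega^3+\omega/\delta^2. \tag{14}
$$

**Step 2. The part of the output that no input can change.** Let $\Pi=(I-NN^*)G_0=G_0-NJY$. We have $\varphi_e=G_0e+Nv_e$, with $v_e$ analytic near the closed disc. Hence $\Pi e=(I-NN^*)\varphi_e$, and $|\Pi e|\le2$ for $e\in\mathbb W^*$.

Let $W_c=\sum_jT^jBB^T(T^T)^j$. Multiplying the Fourier series gives, for $t\ge0$,
$$
\hat\Pi(t)=CT^t(I-W_c),\qquad\hat\Pi(-1-t)=-(DB^T+CW_cT^T)(T^T)^t.
$$
Lemma 3, applied to $\Pi(\zeta)$ and to $\bar\zeta\,\Pi(\bar\zeta)$, yields
$$
\sum_{t=-\infty}^{\infty}[\![\hat\Pi(t)]\!]\le8n. \tag{15}
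$$

**Step 3. Definition of the response.** Take $F$ from Lemma 6. For $s>0$ put
$$
\alpha_s=\frac{F/s}{(1+F/s)^4},\qquad\beta_s=\frac{(F/s)^2}{(1+F/s)^2}.
$$
For $\operatorname{Re}z>0$ one has $|1+z|\ge\max(1,|z|)$. Hence
$$
|\alpha_s|\le\min\Big(\frac{|F|}s,\frac{s^3}{|F|^3}\Big),\qquad|\beta_s|\le\min\Big(\frac{|F|^2}{s^2},1\Big),\qquad|\alpha_s'|\le5|\alpha_s|\frac{|F'|}{|F|}. \tag{16}
$$
The integral of $z^2(1+z)^{-6}$ along any ray from the origin in the right half-plane equals $1/30$. We therefore have the partition of unity
$$
30\int_0^\infty\alpha_s\beta_s\,\frac{ds}s=1.
$$
Define
$$
\mathcal G(\zeta)=\Pi(\zeta)+30\int_0^\infty\alpha_s(\zeta)N(\zeta)J(\zeta)\,\beta_s(V)Y\,\frac{ds}s. \tag{17}
$$
By the partition of unity, $\mathcal G=G_0+Nv$, where
$$
v(z)=30\int_0^\infty\alpha_s(z)\,H(zI-V)^{-1}\big(\beta_s(V)-\beta_s(z)I\big)Y\,\frac{ds}s.
$$
The singularities of the integrand at the eigenvalues of $V$ are removable. By (16) and the maximum principle, the integral converges uniformly on a disc of radius greater than one. So $v$ is analytic there.

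Consequently $\mathcal G$ is the output transform of an exponentially decaying solution of (2), possibly complex. Its real part is a response, and taking real parts does not increase $[\![\cdot]\!]$. It remains to bound the Fourier coefficients of (17).

**Step 4. Estimate of the response.** For $e\in\mathbb W^*$, (13) gives $\beta_sN^*\varphi_e=\beta_sJYe+\beta_sv_e$. The part of this function with negative Fourier indices is $J\beta_s(V)Ye$, because the difference is analytic in the disc. By (12),
$$
\sup_{e\in\mathbb W^*}|\beta_s(V)Ye|\le2\|\beta_s\|_2. \tag{18}
$$
Moreover, (16) gives
$$
\int_0^\infty s^2\|\beta_s\|_2^2\,\frac{ds}s\le\|F\|_2^2\lesssim n. \tag{19}
$$

Let $L_s=\alpha_sNJ$ and $\ell_s=\sum_t\|\hat L_s(t)\|_F$. Since $\sum_{t\ne0}(s^2+t^2/s^2)^{-1}\le\pi$, Cauchy–Schwarz and Parseval give the Carlson-type bound
$$
\ell_s^2\lesssim(1+s^2)\|L_s\|_2^2+s^{-2}\|L_s'\|_2^2.
$$
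By (14), (16) and Lemma 6, we have pointwise
$$
\|L_s\|_F^2\le|\alpha_s|^2|F|^2,\qquad\|L_s'\|_F^2\lesssim|\alpha_s|^2|F|^6.
$$
Also, (16) gives $\int_0^\infty s^{-a}|\alpha_s|^2\,ds/s\lesssim|F|^{-a}$ for $a=0,2,4$. Therefore
$$
\int_0^\infty s^{-2}\ell_s^2\,\frac{ds}s\lesssim1+\|F\|_2^2\lesssim n. \tag{20}
$$
From (11), (15), (17) and (18),
$$
\sum_t[\![\hat{\mathcal G}(t)]\!]\le8n+60\int_0^\infty\ell_s\,\|\beta_s\|_2\,\frac{ds}s.
$$
By Cauchy–Schwarz, (19) and (20), the right-hand side is at most $c_1n$, with $c_1$ absolute.

**Step 5. Removal of the weights and truncation.** Return to the original coordinates. Responses form a convex set, on which each $f_r$ is convex and nonnegative. So the vectors that dominate $(f_1,\dots,f_g)$ for some response form a convex set.

Suppose that this set is disjoint from $\{y:\max_ry_r<(c_1+1)n\}$. Separation then gives a probability vector $\mu$ with $\sum_r\mu_rf_r\ge(c_1+1)n$ for all responses. For small $\varepsilon>0$, the positive weights $(1-\varepsilon)\mu_r+\varepsilon/g$ contradict Step 4. Hence some response has $\max_rf_r<(c_1+1)n$.

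From a time $\tau$ on, continue this response with $\Phi_u=K_d\Phi_x$. The new response has length $\tau+n$. The contribution of its last $n$ terms to each $f_r$ tends to zero as $\tau\to\infty$, because $\Phi_x(\tau)\to0$. For large $\tau$ we obtain (3) with $c=c_1+1$. ∎

## Appendix B. Proof of Theorem 2

Fix $\varepsilon\in(0,1)$ and $0<\sigma<\sqrt{2/\pi}$.

**Step 1. Reduction to finitely many zonotopes.** Let $\mathbb W_0$ be a tolerable box with nonempty interior. Tolerable zonotopes lie in $\mathbb X$, so they form a totally bounded family in the Hausdorff metric. Choose finitely many of them, $\mathbb W'_a$, such that every tolerable zonotope lies in some $\mathbb W'_a\oplus\varepsilon\mathbb W_0$. The zonotopes $\mathbb W_a=(\mathbb W'_a\oplus\varepsilon\mathbb W_0)/(1+\varepsilon)$ are tolerable, and every tolerable zonotope lies in some $(1+\varepsilon)\mathbb W_a$.

**Step 2. A continuous family of gains.** By Lemma 1, for each $a$ and $\mu$ there is a $\mu$-certificate with $\sigma^2h_{\mathbb W_a}^2\le|\cdot|_R^2$. These conditions are convex in $(S,R)$ and remain valid under small changes of $\mu$. A partition of unity therefore gives such certificates $(S_a(\mu),R_a(\mu))$ depending continuously on $\mu$, on the compact set where $\min_r\mu_r\ge\varepsilon/g$.

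For a probability distribution $\eta=(\eta_{ar})$ on pairs $(a,r)$, put
$$
\mu_r=(1-\varepsilon)\sum_a\eta_{ar}+\frac\varepsilon g,\qquad(S,R)=\sum_{a,r}\eta_{ar}\big(S_a(\mu),R_a(\mu)\big).
$$
This is a $\mu$-certificate. Lemma 2 gives a stabilizing gain $K(\eta)$ that depends continuously on $\eta$. Hence the functions
$$
f_{ar}(\eta)=\sum_{t\ge0}\ \max_{e\in\mathbb W_a}|(C_KA_K^te)_r|
$$
are continuous.

For $t=i+j$, the $t$-th term of $f_{ar}$ is at most $\sigma^{-1}\|Q^{-1/2}A_K^jR_a^{1/2}\|_F$ times the norm of row $r$ of $C_KA_K^iQ^{1/2}$. Cauchy–Schwarz with respect to $\eta$ involves only the two marginals of $\eta$, and gives
$$
\sum_{a,r}\eta_{ar}f_{ar}(\eta)\le\frac1{\sigma\sqrt{1-\varepsilon}}\sum_{i\ge0}\ \sum_{j\in\{i,i+1\}}\|\tilde C\tilde A^i\|_F\,\|\tilde A^j\tilde B\|_F\le\frac{2n}{\sigma\sqrt{1-\varepsilon}}. \tag{21}
$$
The last inequality holds because both Gramians of the contraction (10) are bounded by $I$.

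**Step 3. A fixed point.** Map $\eta$ to the Euclidean projection of $\eta+f(\eta)$ onto the simplex. By Brouwer's theorem this map has a fixed point. There, $\langle f(\eta),\eta'-\eta\rangle\le0$ for every $\eta'$ in the simplex, so $\max_{a,r}f_{ar}(\eta)$ equals the left-hand side of (21).

By Step 1, the gain $K(\eta)$ verifies the claim with $\rho=2n(1+\varepsilon)/(\sigma\sqrt{1-\varepsilon})$. This number tends to $\sqrt{2\pi}\,n$ as $\varepsilon\to0$ and $\sigma\to\sqrt{2/\pi}$. ∎
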